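\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Tpre}{\mathcal T_{pre}}
\newcommand{\Dpre}{\mathcal D_{pre}}
\newcommand{\Dq}{\mathcal D_{query}}
\newcommand{\Sf}{\mathfrak S}

\title{Decision Pretraining Yields Posterior Sampling\\by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer trained to predict optimal actions across many tasks can act as a reinforcement learning algorithm on a new one. Lee et al.\ (2023) explained this by proving that their history-dependent Decision-Pretrained Transformer (DPT), when it fits its pretraining distribution, generates the same distribution of trajectories as posterior sampling. In this paper, we give a proof of their theorem in about ten lines. The original argument follows two posteriors over tasks through an episode and matches them inductively. Ours computes neither. We fix a list of states and consider the probability that pretraining labels it with a given list of actions. The chain rule expands this probability into the action probabilities of DPT, while averaging over the task expands it into those of posterior sampling. The proof is self-contained and allows any prior, any test task, and randomized optimal policies.
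\end{abstract}

\section{Introduction}

Pretrained sequence models can adapt to a new problem from examples placed in their input, with their weights held fixed. In reinforcement learning (RL), the examples are interactions with an unknown environment, and the model must use them to choose further actions. It is then natural to ask which RL algorithm the model has learned.

Lee et al.~\cite{lee} answered this question for the Decision-Pretrained Transformer (DPT), which is trained to predict an optimal action from a query state and a dataset of interactions. Their main theorem concerns a version of DPT that also sees earlier state--action pairs. It says that a perfectly fitted model behaves exactly like posterior sampling (PS)~\cite{thompson,strens,osband}, and their regret bounds rest on this equivalence. The difficulty is that the two agents randomize differently. PS draws one task and follows its optimal policy for a whole episode. DPT draws a fresh action at every step and never draws a task.

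We prove the equivalence by comparing whole action sequences along a fixed sequence of states. The argument has the following features.

\begin{itemize}[leftmargin=1em]
\item \textbf{One quantity describes both agents.} Let $w$ be the probability that the optimal policy of a task drawn from the posterior takes the listed actions at the listed states. For PS, $w$ is the agent's contribution to the probability of a trajectory. For DPT, each prediction is a ratio of two consecutive values of $w$, so the predictions multiply to $w$.

\item \textbf{No posterior is updated during the episode.} We never condition on a partial test trajectory. The test environment enters only in the last line, as a factor common to both agents.

\item \textbf{The full theorem follows from the definitions.} The proof invokes no lemma, from~\cite{lee} or elsewhere. It needs no reduction to deterministic policies, and it covers histories of probability zero.
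\end{itemize}

\section{Related Work}

\textbf{Supervised pretraining and posterior sampling.}
The theorem and its setting are due to Lee et al.~\cite[Theorem~1]{lee}, and the proof in their Appendix~C.2 is the only earlier one that we know. Later work on DPT invokes that result~\cite{chenpaternain,dong}. Lin, Bai and Mei~\cite{lin} show that supervised pretraining imitates the conditional expectation of the expert given the observed interactions. Wang et al.~\cite{wang} identify the cross-entropy minimizer with posterior sampling in problems without state transitions. Those two identifications concern the distribution of a single label. The theorem studied here also requires all the actions of an episode to be distributed as if they came from one sampled task.

\textbf{Mixtures of policies.}
Replacing one initial random choice by step-by-step randomization is the subject of Kuhn's theorem on mixed and behavior strategies~\cite{kuhn}, which Aumann extended to infinite games~\cite{aumann}. The telescoping ratio that we use is the classical device behind that theorem, and $w$ is a realization weight in the sense of the sequence form~\cite{vonstengel}. The closest statement in RL is due to Alexander, Quarel, Du and Hutter~\cite[Definition~11 and Theorem~14]{alexander}. They define a mixture of finitely many agents by this ratio and, separating agent and environment factors, show that it averages their trajectory distributions. We claim no novelty for these ideas. Our contribution is to observe that the ratio can be read directly from the probability of one DPT pretraining example, which makes the posterior calculations of~\cite{lee} unnecessary.

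\section{In-Context Learning Model}

\textbf{Basic decision models.}
A task $\tau$ is a Markov decision process with initial distribution $\rho_\tau$, transitions $T_\tau$ and reward distributions $R_\tau$. Tasks share a state space $\Scal$, an action space $\Acal$ and a horizon $H$, so that a policy for one task can be run in another. The state records the time step. For each task we fix an optimal policy $\pi^\star_\tau(a\mid s)$, which may be randomized. We write $\xi_h=(s_1,a_1,\dots,s_h,a_h)$ for a list of state--action pairs, with $\xi_0$ empty.

As in~\cite{lee}, distributions of states, actions and rewards are written as mass functions or finite densities. A sum over a continuous variable means an integral. The prior $\Tpre$ over tasks is an arbitrary probability measure.

\textbf{In-context datasets.}
A dataset $D=(\bar s_j,\bar a_j,\bar s'_j,\bar r_j)_{j\le n}$ lists transitions observed in a task, and $D_j$ denotes its first $j$ entries. Each entry is produced by choosing a state, choosing an action, and observing the task's response. The probability of $D$ is therefore
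\begin{equation}\label{eq:data}
\Dpre(D;\tau)=L_\tau(D)\prod_{j\le n}\Dpre(\bar a_j\mid \bar s_j,D_{j-1};\tau),
\end{equation}
where the likelihood $L_\tau$ collects everything except the choices of actions:
\[
L_\tau(D)=\prod_{j\le n}q_\tau(\bar s_j\mid D_{j-1})\,
T_\tau(\bar s'_j\mid\bar s_j,\bar a_j)\,R_\tau(\bar r_j\mid\bar s_j,\bar a_j).
\]
Here $q_\tau$ is the rule that supplies the states.\footnote{The formulas in~\cite{lee} omit $q_\tau$. It cancels from~\eqref{eq:post} whenever it does not depend on the task, as with uniformly sampled states or rollouts from a common initial distribution. Keeping it also covers rollouts from a task-dependent $\rho_\tau$. A state copied from the preceding transition contributes the factor $1$.}

\textbf{Posterior sampling.}
Given $D$, well-specified PS draws a task $\tau$ from the posterior
\begin{equation}\label{eq:post}
\mu(d\tau)\ \propto\ L_\tau(D)\,\Tpre(d\tau).
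\end{equation}
It then runs $\pi^\star_\tau$ for one episode in the test task $\tau_c$. We denote the distribution of the resulting trajectory by $P_{ps}(\xi_H\mid D,\tau_c)$.

\section{Theory}

We now recall the pretraining scheme and hypotheses of~\cite[Section~6]{lee} and state the theorem. Its complete proof is in Appendix~\ref{app:proof}.

\subsection{History-Dependent Pretraining and Assumptions}

To generate a pretraining example, draw $\tau\sim\Tpre$ and $D\sim\Dpre(\cdot\,;\tau)$. Independently of these, draw $h$ uniformly from $\{1,\dots,H\}$, history states $s_{1:h-1}\sim\Sf_{h-1}$, and an independent query state $s_h\sim\Dq$. Label each of the $h$ states with an independent draw $a_i\sim\pi^\star_\tau(\cdot\mid s_i)$. The joint distribution is
\begin{equation}\label{eq:joint}
P_{pre}(d\tau,D,\xi_{h-1},s_h,a_h)
=\frac1H\,\Tpre(d\tau)\,\Dpre(D;\tau)\,\Sf_{h-1}(s_{1:h-1})\,\Dq(s_h)
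\prod_{i\le h}\pi^\star_\tau(a_i\mid s_i).
\end{equation}
The model $M_\theta$ is trained to predict $a_h$ from $(s_h,D,\xi_{h-1})$. At test time it acts in $\tau_c$ by sampling $a_h\sim M_\theta(\cdot\mid s_h,D,\xi_{h-1})$, where $\xi_{h-1}$ is now its own trajectory so far. We denote the distribution of the full trajectory by $P_{M_\theta}(\xi_H\mid D,\tau_c)$.

There are three hypotheses. The first is a \emph{support condition}: the dataset under consideration has $P_{pre}(D)>0$, and $\Dq$ and the $\Sf_h$ are positive. The second is that training has succeeded.

\begin{assumption}[Consistency]\label{asm}
$M_\theta(a\mid s_h,D,\xi_{h-1})=P_{pre}(a\mid s_h,D,\xi_{h-1})$ for every action $a$ and every input with $P_{pre}(D,\xi_{h-1},s_h)>0$.
\end{assumption}

The third is that the agent collecting $D$ has no private knowledge of the task.

\begin{definition}[Compliance~\cite{jin,lee}]
$\Dpre$ is \emph{compliant} if none of the action factors $\Dpre(\bar a_j\mid\bar s_j,D_{j-1};\tau)$ in~\eqref{eq:data} depends on $\tau$.
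\end{definition}

\subsection{Main Results}

\paragraph{Equivalence of DPT and PS.}
The test task below is arbitrary and need not lie in the support of the prior.

\begin{theorem}[Lee et al.~\cite{lee}]\label{thm}
Suppose that the support condition and Assumption~\ref{asm} hold and that $\Dpre$ is compliant. Then $P_{M_\theta}(\xi_H\mid D,\tau_c)=P_{ps}(\xi_H\mid D,\tau_c)$ for every task $\tau_c$ and every trajectory $\xi_H$.
\end{theorem}

The proof uses the fact that~\eqref{eq:joint} labels the query state in the same way as the history states. A history of length $h-1$ together with a labeled query is simply a labeled list of length $h$. Given $D$ and the states, the labels of such a list have probability
\begin{equation}\label{eq:w}
w(\xi_h):=\int\prod_{i\le h}\pi^\star_\tau(a_i\mid s_i)\,\mu(d\tau),
\qquad w(\xi_0)=1.
\end{equation}
The predictions of $M_\theta$ are the successive factors in the chain rule for $w(\xi_H)$.

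\paragraph{Comparison with the original proof.}
Lee et al.\ first prove a lemma identifying the posteriors given $D$. They then define two trajectory processes and compare them by induction, with a separate base case. The inductive step uses Bayes' rule to find the distribution of the task sampled by PS, conditional on the partial test trajectory. It removes the test dynamics from that expression, inserts the pretraining state distributions, recognizes the pretraining posterior given the history, and integrates over tasks again.

Of these steps we keep only the cancellation behind the first lemma, which takes one sentence. The rest is replaced by summing out one label and collapsing a product. In particular, we never have to find the conditional distribution of the next action of PS.

\paragraph{Invariance to the collection policy.}
The proof shows that the pretraining target is $w(\xi_h)/w(\xi_{h-1})$. The action factors of~\eqref{eq:data} do not appear in $w$. Hence any two compliant rules for choosing the actions in $D$ give the same target wherever both targets are defined. This is the invariance property that~\cite{lee} proves by a separate calculation.

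\section{Discussion}

We have shown that the equivalence of DPT and posterior sampling comes from expanding one probability in two ways. Each ingredient has a single role. Compliance makes the pretraining average over tasks an average over $\mu$. Drawing the labeled states independently of the task lets their probabilities leave that average. Conditioning on earlier labels makes the model's predictions multiply to a joint probability.

\textbf{Limitations and future work.}
Like the original theorem, our result concerns an exactly fitted, history-dependent model. It does not show that training finds such a model, and recent bandit experiments find that trained DPTs violate necessary conditions for being posterior samplers~\cite{chen2026}. Testing the identity~\eqref{eq:step} on trained models could help measure this gap in problems with longer horizons.

\appendix

\section{Additional Theory and Omitted Proofs}

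\subsection{Proof of Theorem~\ref{thm}}\label{app:proof}

\begin{restated}
Suppose that the support condition and Assumption~\ref{asm} hold and that $\Dpre$ is compliant. Then $P_{M_\theta}(\xi_H\mid D,\tau_c)=P_{ps}(\xi_H\mid D,\tau_c)$ for every task $\tau_c$ and every trajectory $\xi_H$.
\end{restated}

\begin{proof}
By compliance, the action factors in~\eqref{eq:data} are constant in $\tau$, so $\Tpre(d\tau)\,\Dpre(D;\tau)$ is a constant multiple of $\mu(d\tau)$. Integrating $\tau$ out of~\eqref{eq:joint}, and then summing out $a_h$, gives
\[
P_{pre}(D,\xi_{h-1},s_h,a_h)=c\,w(\xi_h),
\qquad
P_{pre}(D,\xi_{h-1},s_h)=c\,w(\xi_{h-1}),
\]
where $w$ is defined in~\eqref{eq:w} and $c=P_{pre}(D)\,\Sf_{h-1}(s_{1:h-1})\,\Dq(s_h)/H>0$. Assumption~\ref{asm} therefore says that
\begin{equation}\label{eq:step}
w(\xi_h)=w(\xi_{h-1})\,M_\theta(a_h\mid s_h,D,\xi_{h-1}).
\end{equation}
This also holds when $w(\xi_{h-1})=0$, because the integrand in~\eqref{eq:w} then vanishes $\mu$-almost everywhere and both sides are zero. Put $e=\rho_{\tau_c}(s_1)\prod_{h<H}T_{\tau_c}(s_{h+1}\mid s_h,a_h)$. Using~\eqref{eq:step} for $h=1,\dots,H$,
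\begin{equation}\label{eq:end}
\begin{aligned}
P_{M_\theta}(\xi_H\mid D,\tau_c)
&=e\prod_{h\le H}M_\theta(a_h\mid s_h,D,\xi_{h-1})
=e\,w(\xi_H)\\
&=\int e\prod_{h\le H}\pi^\star_\tau(a_h\mid s_h)\,\mu(d\tau)
=P_{ps}(\xi_H\mid D,\tau_c).
\end{aligned}
\end{equation}
\end{proof}

\subsection{Extension to Spaces Without Densities}

The proof above is complete in the setting of~\cite{lee}, where probabilities are written as densities. This subsection is not needed for it. We record here that the same calculation applies when densities do not exist.

If only the dynamics of $\tau_c$ lack densities, then~\eqref{eq:step} is unaffected. In~\eqref{eq:end} we read $e$ as the measure $\rho_{\tau_c}(ds_1)\,da_1\,T_{\tau_c}(ds_2\mid s_1,a_1)\cdots da_H$.

Now let $\Scal$ and $\Acal$ be standard Borel spaces and let the policies be arbitrary kernels. This includes deterministic policies with continuous actions. Fix $D$ and take $\mu$ to be the conditional law of $\tau$ given $D$, which is~\eqref{eq:post} when the likelihood exists. Let $Q_h$ be the pretraining law of the input $x_h=(\xi_{h-1},s_h)$ given $D$ and $h$. Conditional probabilities are now determined only up to null sets. Accordingly, Assumption~\ref{asm} is required $Q_h$-almost everywhere, and the support condition becomes the requirement that the law of $x_h$ under PS in $\tau_c$ have a density $f_h$ with respect to $Q_h$.

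\emph{The model.} Read~\eqref{eq:w} as a kernel $w(da_{1:h}\mid s_{1:h})$. A probability kernel into a product of two standard Borel spaces factors into its first marginal and a conditional kernel~\cite[Theorem~1.25]{kallenberg}. So there is a kernel $M'$ with
\[
w(da_{1:h}\mid s_{1:h})=w(da_{1:h-1}\mid s_{1:h-1})\,M'(da_h\mid x_h),
\]
which is~\eqref{eq:step} for $M'$. Since $w$ is the pretraining law of the labels given $D$ and the states, consistency gives $M'=M_\theta$ at $Q_h$-almost every input. The support condition gives the same at almost every input visited by PS.

\emph{The environment.} Set $e_h(x_h)=f_h(x_h)/\int f_h(\xi_{h-1},s)\,\Dq(ds)$, with $e_h=1$ where the denominator is $0$ or $\infty$. Let $E'$ be the environment that draws $s_h$ from $e_h(x_h)\,\Dq(ds_h)$. Because $Q_h$ is a product measure whose last factor is $\Dq$, this is a conditional law of $s_h$ given $\xi_{h-1}$ under PS. Thus $E'$ agrees with $\tau_c$ at almost every history visited by PS.

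Changing the kernels of a process at histories that it almost surely avoids does not change its law. Hence the trajectory laws satisfy
\[
(\text{PS in }\tau_c)=(\text{PS in }E')=(M'\text{ in }E')=(M_\theta\text{ in }\tau_c).
\]
The middle equality is~\eqref{eq:end}: by Tonelli's theorem, both sides equal
\[
\Big(\prod_{h\le H} e_h(x_h)\Big)\,w(da_{1:H}\mid s_{1:H})\,\Dq^{\otimes H}(ds_{1:H}).
\]
The last equality uses the first two, which show that $M'$ in $E'$ almost surely avoids the histories where $(M',E')$ and $(M_\theta,\tau_c)$ differ.

\end{document}
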